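\documentclass[11pt]{llncs}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{fact}{Fact}
\newenvironment{proofof}[1]{\medskip\noindent{\bf Proof of #1:}}{\qed\medskip}

\newcommand{\E}{{\mathbb E}}
\newcommand{\Tr}{\mathop{\mathsf{Tr}}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cX}{{\cal X}}
\newcommand{\cY}{{\cal Y}}
\newcommand{\cZ}{{\cal Z}}
\newcommand{\sQ}{{\mathsf Q}}
\newcommand{\sR}{{\mathsf R}}
\newcommand{\sC}{{\mathsf C}}
\newcommand{\pub}{{\mathsf{pub}}}
\newcommand{\smp}{{\mathsf{SMP}}}
\newcommand{\suc}{{\mathsf{suc}}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Near-Optimal Direct Product Results for One-Way Quantum and Classical
Communication, and Their Failure for Simultaneous Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We prove a {\em Direct Product} theorem for {\em one-way entanglement-assisted
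quantum communication}. It holds for every finite relation $f$ and every input
distribution, and it does not depend on the alphabet sizes. If $c$ qubits solve
$f$ with probability at most $1-\epsilon$, then $C$ qubits solve $m$ independent
copies of $f$ with probability at most
$$2^{-m\, d(\alpha\|\epsilon)}, \qquad \mbox{provided }\ \alpha=\frac{2C+3m}{mc}\le\epsilon,$$
where $d$ is the binary relative entropy. For {\em public-coin classical}
protocols the same holds with $\alpha=(C+2m)/(mc)$. As bounds valid for all
relations and distributions, the classical one is optimal up to lower-order
terms, and the quantum one up to a further factor $2$ in the communication.
For worst-case error $\epsilon\le 1/2$ we deduce the {\em Direct Sum} bound
$$\sQ^{1,\pub}_\epsilon(f^{\oplus m})=\Omega(\epsilon^2 m\cdot \sQ^{1,\pub}_\epsilon(f)),$$
with the same error on both sides. We also express the exact exponent of the
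success probability, at every communication rate, through one copy of $f$.

\vspace{0.2cm}
For {\em Simultaneous Message Passing} with public coins we show that the Strong
Direct Product property is false, both classically and for quantum messages with
entanglement shared with the referee. For every $m$ and every small $\eta$ there
is a relation for which an $O(\sqrt\eta)$ fraction of $m$ times the one-copy
cost solves $m$ copies with probability $\eta$. Conversely, if
$\eta\ge 2^{-\zeta m}$ for a small constant $\zeta$, an $\Omega(\eta)$ fraction
is always necessary, up to an additive constant in the one-copy cost.
\end{abstract}

\section{Introduction}

Let $f\subseteq\cX\times\cY\times\cZ$ be a relation. Alice receives $x\in\cX$,
Bob receives $y\in\cY$, and the task is to produce some $z$ with $(x,y,z)\in f$.
In a one-way protocol Alice sends one message and Bob answers. In a Simultaneous
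Message Passing ($\smp$) protocol each of them sends one message to a referee,
who answers. We write $\sR$ for classical and $\sQ$ for quantum complexity, with
the worst-case error as a subscript, and $f^{\oplus m}$ for the task of answering
$m$ instances of $f$ correctly. Sec.~\ref{sec:cc} has the definitions.

\subsection{Direct Sum and Direct Product}

A Direct Sum theorem says that $f^{\oplus m}$ costs about $m$ times as much as
$f$. A Strong Direct Product theorem says that a protocol with much less
communication succeeds only with probability exponentially small in $m$. We ask
how small, and how much less.

\subsubsection{Previous works:}
Following the classical work of Chakrabarti, Shi, Wirth and Yao~\cite{CSWY01},
Jain, Radhakrishnan and Sen~\cite{JRS08} proved that for every relation and
$\epsilon+\delta<1/2$,
\begin{equation}\label{eq:jrs}
\sQ^{1,\pub}_\epsilon(f^{\oplus m})\ \ge\
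\Omega\big(\delta^3 m\cdot\sQ^{1,\pub}_{\epsilon+\delta}(f)\big).
\end{equation}
Their main theorem gives the same bound for $\sR^{1,\pub}$ and for the two $\smp$
models. Anshu et al.~\cite{AJMSY16} gave another proof of a one-way quantum
Direct Sum theorem, and Touchette~\cite{Touchette15} treated a bounded number of
rounds.

For classical one-way protocols, a Strong Direct Product theorem was proved by
Jain, Klauck and Nayak~\cite{JKN08} under product distributions, and by
Jain~\cite{Jain15} in general. The best quantum result for all relations that we
know is due to Jain and Kundu~\cite{JK21}:
\begin{equation}\label{eq:jk}
\sQ^{1,\pub}_{1-(1-\epsilon)^{\Omega(\delta^6 m/\log|\cZ|)}}(f^{\oplus m})\ \ge\
\Omega\Big(m\big(\delta^5\,\sQ^{1,\pub}_{\epsilon+12\delta}(f)-\log\log(1/\delta)\big)\Big).
\end{equation}
Here the exponent deteriorates with the output length, and the proof passes
through anchored input distributions.

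Another line of work fixes the problem and lets $m$ grow.
Oohama~\cite{Oohama16} proved an exponential strong converse for Wyner--Ziv
coding, which includes classical one-way computation, and
Watanabe~\cite{Watanabe25} found its exact exponent. Suruga determined the
threshold rate for classical two-way protocols~\cite{Suruga26b}, and proved
strong converses for quantum one-way and $\smp$ protocols for a restricted class
of relations~\cite{Suruga26a}. The exponents in these works depend on the
problem.

\subsubsection{Our results:}
Let $d(\alpha\|\epsilon)=\alpha\log\frac{\alpha}{\epsilon}+
(1-\alpha)\log\frac{1-\alpha}{1-\epsilon}$. Logarithms are to base $2$.

\begin{theorem}[Direct Product]\label{thm:main}
Let $f$ be a relation, $\mu$ any distribution on $\cX\times\cY$,
$\epsilon\in(0,1)$, and $c,m\ge1$ integers. Suppose that every one-way protocol
for $f$ with communication $c$ succeeds under $\mu$ with probability at most
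$1-\epsilon$. Let $\cP$ be a one-way protocol for $f^{\oplus m}$ in the same
model with communication $C$, and put
\begin{enumerate}
\item $\alpha=(C+2m)/(mc)$ in the public-coin classical model;
\item $\alpha=(2C+3m)/(mc)$ in the entanglement-assisted quantum model.
\end{enumerate}
If $\alpha\le\epsilon$, then $\cP$ succeeds under $\mu^m$ with probability at
most $2^{-m\,d(\alpha\|\epsilon)}$.
\end{theorem}

This is the Chernoff bound for the event that at most $\alpha m$ of the instances
are hard, when each is hard with probability $\epsilon$. As $\alpha\to0$ it tends
to $(1-\epsilon)^m$. For worst-case error it has the following consequences.

\begin{corollary}\label{cor:main}
Let $\sC$ be $\sR^{1,\pub}$ or $\sQ^{1,\pub}$. For every relation $f$ and every
$m\ge1$:
\begin{enumerate}
\item If $0<\delta<\epsilon<1$, then
$$\sC_{1-(1-\epsilon+\delta)^m}(f^{\oplus m})\ \ge\
m\Big(\frac{\delta}{4\log(2/\delta)}\,(\sC_\epsilon(f)-1)-2\Big).$$
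\item If $0<\epsilon\le1/2$, then
$$\sC_{1-(1-\epsilon)^{m/2}}(f^{\oplus m})\ \ge\
m\cdot\max\Big\{\frac{\epsilon}{14}(\sC_\epsilon(f)-1)-2,\ \
\frac{\epsilon^2}{400}\,\sC_\epsilon(f)\Big\}.$$
The same lower bound holds for $\sC_\epsilon(f^{\oplus m})$.
\end{enumerate}
\end{corollary}

Part 2, applied with error $\epsilon+\delta$, implies~(\ref{eq:jrs}) with
$(\epsilon+\delta)^2$ in place of $\delta^3$. It also allows $\delta=0$. Compared
with~(\ref{eq:jk}), part 1 replaces the exponent $\Omega(\delta^6m/\log|\cZ|)$ by
$m$ itself, at the price of adding $\delta$ to the base. It also replaces the
factor $\delta^5$ by $\Omega(\delta/\log(2/\delta))$.

The proof rests on one quantity. For $\lambda\in(0,1)$ define the {\em relaxed
value}
\begin{equation}\label{eq:omega}
\omega_\lambda(f,\mu)\ =\ \sup\sum_{(x,y,z)\in f}\mu(x,y)\,
\Tr\big(E_{y,z}\,\sigma_y^{\lambda/2}\tau_x^{1-\lambda}\sigma_y^{\lambda/2}\big).
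\end{equation}
The supremum is over positive semidefinite matrices $\tau_x,\sigma_y$ of trace at
most $1$ and measurements (POVMs) $\{E_{y,z}\}_z$, all on a common space of any
finite dimension. In the classical model all these matrices are required to be
diagonal. We show that $\omega_\lambda$ is exactly multiplicative, that it bounds
the success of every protocol, and that a message compression argument turns it
back into a protocol. These facts also determine the exponent for each fixed
problem.

\begin{theorem}[Exact exponent]\label{thm:exponent}
Fix $f$, $\mu$ and $R\ge0$. Let $s_m$ be the supremum of the success probability
for $f^{\oplus m}$ under $\mu^m$, when Alice sends one of $\lfloor2^{Rm}\rfloor$
classical messages and the players share entanglement (respectively, public
coins). Then, with the quantum (respectively, classical) relaxed value,
$$\lim_{m\to\infty}\frac1m\log s_m\ =\
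\inf_{0<\lambda<1}\big\{\lambda R+\log\omega_\lambda(f,\mu)\big\}.$$
\end{theorem}

\paragraph{Remarks:}
\begin{enumerate}
\item Prop.~\ref{prop:tight} shows that the classical case of
Thm.~\ref{thm:main} is optimal up to lower-order terms, and that the quantum case
is optimal up to a further factor $2$ in $C$. The example is distributional. We
do not know whether the factor $2$ is needed.
\item The classical exponent in Thm.~\ref{thm:exponent} was already determined,
in a different form, by Watanabe~\cite{Watanabe25}. Our contribution is the
entangled case. We give no bound on the dimension needed in~(\ref{eq:omega}).
\item Several ingredients are borrowed. Rounding a multiplicative relaxation is
the approach of Dinur and Steurer~\cite{DS14} to parallel repetition.
Lem.~\ref{lem:upper} is a standard strong converse step with the sandwiched
R\'enyi divergence, as in~\cite{WWY14}. The protocol in Lem.~\ref{lem:sample}
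adapts the sampling scheme of Braverman and Rao~\cite{BR11} and its quantum
version~\cite{AJMSY16}, and its analysis resembles the Poisson matching
lemma~\cite{LA21}. The norm in Sec.~\ref{sec:norm} is the noncommutative
$L_p(\ell_\infty)$ norm~\cite{Pisier98,Junge02}, and Lem.~\ref{lem:weights} is a
factorization argument in the style of Maurey~\cite{Maurey74}.
\end{enumerate}

\subsection{Simultaneous messages}

Direct Sum theorems for $\smp$ protocols appear in~\cite{CSWY01,JRS08,JK09}. They
concern success probability above $1/2$. One might expect them to extend to
exponentially small success, as they do for one-way protocols.

\subsubsection{Our results:}
They extend to small success probability $\eta$, but necessarily with a loss that
is polynomial in $\eta$. In the models below, all three parties see the public
coins. In the quantum model each player also shares entanglement with the
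referee, but not with the other player.

\begin{theorem}[Simultaneous messages]\label{thm:smp}
\begin{enumerate}
\item Let $\sC$ be $\sR^{\|,\pub}$ or $\sQ^{\|,\pub}$. For every
$\epsilon\in(0,1/2)$ there are constants $\zeta,\Gamma>0$ such that, for every
relation $f$, every $m\ge1$ and every $\eta\in[2^{-\zeta m},1]$,
$$\sC_{1-\eta}(f^{\oplus m})\ \ge\ \frac{\eta\, m}{\Gamma}\,(\sC_\epsilon(f)-\Gamma).$$
\item For every $m\ge1$ and $\eta\in(0,1/48]$ there are relations $f$, with
$\sQ^{\|,\pub}_{1/3}(f)$ arbitrarily large, such that
$$\sR^{\|,\pub}_{1-\eta}(f^{\oplus m})\ \le\
170\sqrt\eta\; m\cdot\sQ^{\|,\pub}_{1/3}(f).$$
\end{enumerate}
\end{theorem}

\paragraph{Remarks:}
\begin{enumerate}
\item Since $\sQ^{\|,\pub}\le\sR^{\|,\pub}$, part 2 refutes the Strong Direct
Product property for relations in both models. Saving any constant factor in
communication can cost only a constant factor in success, however large $m$ is.
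\item The relation in part 2 depends on $m$ and $\eta$. We leave open the gap
between $\eta$ and $\sqrt\eta$, and whether there is a counterexample that is a
function.
\item In the counterexample all instances succeed together when one pair lies in
a random graph. This idea comes from the counterexample of Feige and
Verbitsky~\cite{FV02} for parallel repetition. Part 1 combines the conditioning
method of Raz~\cite{Raz98} with the compression of~\cite{JRS08}.
\end{enumerate}

\subsection{Organization of the paper}
Sec.~\ref{sec:prelim} fixes notation and lists the known facts that we use.
Sec.~\ref{sec:oneway} proves the one-way results. Sec.~\ref{sec:smp} proves
Thm.~\ref{thm:smp} and can be read independently of Sec.~\ref{sec:oneway}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Information theory}
All spaces are finite dimensional. We write $A\le B$ if $B-A$ is positive
semidefinite, $A_+$ for the positive part of a Hermitian matrix, and $\|A\|_p$
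for the Schatten norm. Given $\lambda\in(0,1)$ we always put
$$p=1/(1-\lambda),\qquad q=1/\lambda,\qquad \kappa=\lambda/2 .$$

\begin{fact}[\cite{MDSFT13,Beigi13}]\label{fact:renyi}
If $\rho,\sigma$ are states, $\sigma$ has full rank and $\rho\le M\sigma$, then
$\|\sigma^{-\kappa}\rho\,\sigma^{-\kappa}\|_p\le M^\lambda$.
\end{fact}
This says that the sandwiched R\'enyi divergence of order $p$ is at most the
max-relative entropy.

In Sec.~\ref{sec:smp} we use data processing, Pinsker's inequality, and three
standard properties of mutual information with classical $X$ and $X_i$.
\begin{itemize}
\item If the $X_i$ are independent, then $\sum_iI(X_i:M)\le I(X_1X_2\ldots:M)$.
\item If the $M_i$ are independent given $X$, then
$I(X:M_1M_2\ldots)\le\sum_iI(X:M_i)$.
\item If $M$ consists of $C$ qubits and a register independent of $X$, then
$I(X:M)\le2C$.
\end{itemize}
We also use the message compression of Jain, Radhakrishnan and Sen.

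\begin{fact}[{\cite[Secs.~2.3 and 3.1]{JRS08}}]\label{fact:compress}
For every $\delta>0$ there is a constant $\Gamma_\delta$ with the following
property. Let $x\mapsto\rho_x$ encode a random variable $X$ in a register $M$,
with $I(X:M)\le k$. Using prior entanglement and at most $\Gamma_\delta(k+1)$
bits, a sender who knows $x$ can leave the receiver with a state $\rho'_x$ such
that $\E\|\rho_X-\rho'_X\|_1\le\delta$. For classical encodings, public coins can
replace the entanglement.
\end{fact}

\subsection{Communication complexity}\label{sec:cc}
The sets $\cX,\cY,\cZ$ are finite, and relations are total: every input has a
valid answer. Communication is the worst-case total message length, in bits for
classical protocols and in qubits for quantum ones. The quantities
$\sR^{1,\pub}_\epsilon$ and $\sQ^{1,\pub}_\epsilon$ are the least communication
of a one-way protocol with error at most $\epsilon$ on every input, using public
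coins and prior entanglement respectively. The amount of the shared resource is
not restricted. The quantities $\sR^{\|,\pub}_\epsilon$ and
$\sQ^{\|,\pub}_\epsilon$ are defined likewise, with the resources described
before Thm.~\ref{thm:smp}.

\begin{fact}[Yao's principle~\cite{Yao77}]\label{fact:yao}
In each of these models, for fixed message lengths,
$$\sup_\cP\min_{x,y}\Pr[\cP\mbox{ is correct on }(x,y)]=
\min_\mu\sup_\cP\Pr_\mu[\cP\mbox{ is correct}].$$
\end{fact}

The {\em kernel} of $(f,\mu)$ is the function $K(x,y,z)$ that equals $\mu(x,y)$
on $f$ and $0$ elsewhere. The kernel of $(f^{\oplus m},\mu^m)$ is $K^{\otimes m}$.
We write $\omega_\lambda(K)$ for $\omega_\lambda(f,\mu)$.

Let $\suc_L(K)$ be the supremum of the success probability of one-way protocols
in which Alice sends one of $L$ {\em classical} messages. The players share
entanglement in the quantum model and coins in the classical model. By
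teleportation and superdense coding, $c$ qubits correspond exactly to $L=4^c$. In
the classical model, $c$ bits correspond to $L=2^c$. In both models,
\begin{gather}
\suc_{LL'}(K\otimes K')\ge\suc_L(K)\,\suc_{L'}(K'),\qquad
\suc_{LL'}(K)\le L'\,\suc_L(K),\label{eq:basic}\\
\suc_M(K^{\otimes m})\le M\,\suc_1(K)^m .\label{eq:guess}
\end{gather}
The first inequality comes from running two protocols side by side, and the
second from letting Bob guess part of the message. The third follows from the
second, because $\suc_1(K)=\sum_y\max_z\sum_xK(x,y,z)$ is multiplicative.

\subsection{A norm on families of matrices}\label{sec:norm}
For a finite family $h=(h_z)_z$ of positive semidefinite matrices, let
$$N(h)=\min\{\|H\|_p:\ H\ge h_z\mbox{ for all }z\}.$$

\begin{lemma}\label{lem:norm}
\begin{enumerate}
\item $N\big((h_z\oplus h'_z)_z\big)^p=N(h)^p+N(h')^p$.
\item $N(h)=\max\{\sum_z\Tr(h_zB_z):\ B_z\ge0,\ \|\sum_zB_z\|_q\le1\}$.
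\item If all $h_z$ are diagonal, the optimal $H$ and $B_z$ can be taken diagonal.
\end{enumerate}
\end{lemma}
\begin{proof}
Deleting the off-diagonal blocks of a matrix preserves positivity and does not
increase Schatten norms. This gives parts 1 and 3. For part 2, the convex program
defining $N(h)$ is strictly feasible, so Lagrange duality gives
$$N(h)=\max_{B_z\ge0}\Big\{\sum_z\Tr(h_zB_z)+
\inf_{H=H^*}\Big(\|H\|_p-\Tr\big(H\textstyle\sum_zB_z\big)\Big)\Big\}.$$
The infimum is $0$ if $\|\sum_zB_z\|_q\le1$, and $-\infty$ otherwise.
\qed\end{proof}

\section{One-Way Message Compression and Direct Product}\label{sec:oneway}

We treat the two models together. In the classical model, every matrix in this
section is diagonal.

\subsection{Message Compression}
We first show that a large relaxed value gives a good protocol. Fix
$\tau_x,\sigma_y,E_{y,z}$ as in~(\ref{eq:omega}), acting on ${\mathbb C}^n$. For
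$u>0$, let $P_x(u)$ project onto the eigenspaces of $\tau_x$ with eigenvalue
greater than $u$. Define $\Pi_y(u)$ from $\sigma_y$ in the same way. Then
\begin{equation}\label{eq:layers}
\int_0^1\Tr P_x(u)\,du\le1,\qquad \int_0^1\Tr\Pi_y(u/t)\,du\le t,\qquad
\tau_x^{1-\lambda}=(1-\lambda)\int_0^1u^{-\lambda}P_x(u)\,du .
\end{equation}
For a family $G=(G_y(u))$ of Hermitian matrices, put
$$\tn{G}^2=\sum_{x,y,z}K(x,y,z)\int_0^1
\Tr\big(E_{y,z}\,G_y(u)P_x(u)G_y(u)\big)\,du .$$
The integrand equals $\|E_{y,z}^{1/2}G_y(u)P_x(u)\|_2^2$, so $\tn{\cdot}$ is a
seminorm. Let $\Pi^t$ denote the family $(\Pi_y(u/t))$.

\begin{lemma}\label{lem:sample}
For all $t>0$ and all integers $L\ge1$, we have
$\tn{\Pi^t}^2\le(1+t/L)\,\suc_L(K)$.
\end{lemma}
\begin{proof}
The players share $J$ independent {\em slots}. A slot consists of a public
uniform $u\in(0,1)$, a public uniform label in $[L]$, and a maximally entangled
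state on ${\mathbb C}^n\otimes{\mathbb C}^n$. In the classical model this state
is replaced by a public uniform element of $[n]$. The projectors below are step
functions of $u$, so finitely many coin values suffice.
\begin{description}
\item[Alice:] In each slot she measures the transpose of $P_x(u)$, and
{\em accepts} the slot if the projection succeeds. She sends the label of the
first slot she accepts.
\item[Bob:] In each slot he measures $\Pi_y(u/t)$, and accepts the slot if the
projection succeeds. He takes the first slot that he accepts and that carries the
label received. He measures it with $\{E_{y,z}\}_z$ and outputs the result.
\end{description}
A player who finds no suitable slot acts arbitrarily.

Fix $x,y,z$ and a label $\ell$. When Alice accepts a slot, Bob's unnormalized
state in it is $P_x(u)/n$. So the probability that a given slot has label $\ell$,
is accepted by both players, and would yield $z$ is $a/(nL)$, where
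$$a=\int_0^1\Tr\big(E_{y,z}\,\Pi_y(u/t)P_x(u)\Pi_y(u/t)\big)\,du .$$
Call a slot {\em blocking} if Alice accepts it, or if it has label $\ell$ and Bob
accepts it. The probability $w$ of this does not depend on $\ell$, and
$w\le(1+t/L)/n$ by~(\ref{eq:layers}). We may assume $a>0$, and hence $w>0$.

Suppose slot $j$ has label $\ell$, is accepted by both players and yields $z$,
and no earlier slot is blocking. Then Bob outputs $z$. These events are disjoint
for different pairs $(j,\ell)$. Therefore
$$\Pr[\mbox{output }z\mid x,y]\ \ge\ \frac an\sum_{j=1}^J(1-w)^{j-1}
\ \longrightarrow\ \frac{a}{nw}\ \ge\ \frac{a}{1+t/L}\qquad(J\to\infty).$$
Multiply by $K(x,y,z)$ and sum.
\qed\end{proof}

\begin{theorem}[Compressing the relaxed value]\label{thm:round}
Let $g(t)=\inf_L(1+t/L)\,\suc_L(K)$, so that $g(t)\le1$. In both models,
\begin{equation}\label{eq:roundq}
\sqrt{\omega_\lambda(K)}\ \le\ \lambda\sqrt{\suc_1(K)}+
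\sqrt{1-\lambda}\int_1^\infty\kappa\,t^{-\kappa-1}\sqrt{g(t)}\,dt .
\end{equation}
In the classical model we also have
\begin{equation}\label{eq:roundc}
\omega_\lambda(K)\ \le\ \lambda\,\suc_1(K)+
(1-\lambda)\int_1^\infty\lambda\,t^{-\lambda-1}g(t)\,dt .
\end{equation}
\end{theorem}
\begin{proof}
Let $V$ be the sum in~(\ref{eq:omega}) for the fixed matrices.
By~(\ref{eq:layers}), $V=(1-\lambda)\tn{G}^2$ with $G_y(u)=(\sigma_y/u)^\kappa$.
For every $\beta>0$ we have
\begin{equation}\label{eq:split}
(\sigma_y/u)^\beta=\big((\sigma_y/u)^\beta-I\big)_+
+\int_1^\infty\beta\,t^{-\beta-1}\,\Pi_y(u/t)\,dt .
\end{equation}
Indeed, on an eigenvector with eigenvalue $b$ the integral equals
$\min\{1,(b/u)^\beta\}$.

Take $\beta=\kappa$, and call the first term on the right $G^0_y(u)$. For
$0\le b\le1$,
$$\int_0^b\big((b/u)^\kappa-1\big)^2du
=b\Big(\frac1{1-\lambda}-\frac2{1-\kappa}+1\Big)
=\frac{\lambda^2\,b}{(1-\lambda)(2-\lambda)} .$$
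Since $P_x(u)\le I$, this gives
$$(1-\lambda)\tn{G^0}^2\ \le\ \lambda^2\sum_{x,y,z}K(x,y,z)\Tr(E_{y,z}\sigma_y)
\ \le\ \lambda^2\,\suc_1(K).$$
The last step holds because Bob can prepare and measure $\sigma_y$ by himself.
Lem.~\ref{lem:sample} gives $\tn{\Pi^t}^2\le g(t)$. Minkowski's inequality
applied to~(\ref{eq:split}) now bounds $\sqrt V$ by the right side
of~(\ref{eq:roundq}).

If all matrices are diagonal, then $\tn{G}^2$ is linear in
$G^2=(\sigma_y/u)^\lambda$. Use~(\ref{eq:split}) with $\beta=\lambda$. Since
$\int_0^b((b/u)^\lambda-1)\,du=\lambda b/(1-\lambda)$, the first term contributes
at most $\lambda\,\suc_1(K)$ to $V$. The integral contributes
$(1-\lambda)\int_1^\infty\lambda t^{-\lambda-1}\tn{\Pi^t}^2dt$. This
proves~(\ref{eq:roundc}).
\qed\end{proof}

\begin{corollary}\label{cor:round}
Suppose $\suc_L(K)\le1-\epsilon$. Then
$\omega_\lambda(K)\le8^\lambda(1-\epsilon+\epsilon L^{-\lambda/2})$ in the
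quantum model, and
$\omega_\lambda(K)\le4^\lambda(1-\epsilon+\epsilon L^{-\lambda})$ in the
classical model.
\end{corollary}
\begin{proof}
Put $s=1-\epsilon$. We use $\suc_1(K)\le s$, together with $g(t)\le s(1+t/L)$ for
$t\le L$ and $g(t)\le1$ for $t>L$.

In the quantum model let $r=L^{-\kappa}$ and $F=r+(1-r)\sqrt s\ge\sqrt s$. Since
$\sqrt{1+t/L}\le1+t/(2L)$ and $\kappa\le1/2$, the integral in~(\ref{eq:roundq})
is at most
$$(1-r)\sqrt s+\frac{\kappa\,r\sqrt s}{2(1-\kappa)}+r\ \le\ (1+\kappa)F .$$
Also $\sqrt{1-\lambda}\,(1+\kappa)\le(1-\kappa)(1+\kappa)\le1$. Hence
$\omega_\lambda(K)\le(1+\lambda)^2F^2$. Now $(1+\lambda)^2\le e^{2\lambda}\le
8^\lambda$, and $F^2\le r+(1-r)s=1-\epsilon+\epsilon r$ by convexity.

In the classical model let $r=L^{-\lambda}$ and $F=r+(1-r)s\ge s$. The integral
in~(\ref{eq:roundc}) is at most $F+\lambda rs/(1-\lambda)$. Hence
$\omega_\lambda(K)\le2\lambda s+(1-\lambda)F\le(1+\lambda)F\le4^\lambda F$.
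\qed\end{proof}

In the other direction, every protocol gives a feasible point
of~(\ref{eq:omega}).

\begin{lemma}\label{lem:upper}
For every $M\ge1$, we have $\suc_M(K)\le M^\lambda\,\omega_\lambda(K)$.
\end{lemma}
\begin{proof}
After the message, Bob holds
$\rho_x=\sum_{\ell\in[M]}|\ell\rangle\langle\ell|\otimes\rho_{x,\ell}$. Here
$\sum_\ell\rho_{x,\ell}=\sigma_0$ is his part of the shared resource. It does not
depend on $x$, and we may assume that it has full rank. So $\rho_x\le M\sigma$
for $\sigma=(I/M)\otimes\sigma_0$. Put $\sigma_y=\sigma$ and
$\tau_x=(M^{-\lambda}\sigma^{-\kappa}\rho_x\sigma^{-\kappa})^p$, and let
$E_{y,z}$ be Bob's measurement. Then $\Tr\tau_x\le1$ by Fact~\ref{fact:renyi},
and $\sigma^\kappa\tau_x^{1-\lambda}\sigma^\kappa=M^{-\lambda}\rho_x$.
\qed\end{proof}

\subsection{Multiplicativity of the Relaxed Value}
For a family $A=(A_x)_x$ of positive semidefinite matrices, define
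$$\Phi_K(A)=\sum_yN\Big(\Big(\sum_xK(x,y,z)A_x\Big)_z\Big).$$
In~(\ref{eq:omega}) substitute $A_x=\tau_x^{1-\lambda}$ and
$B_{y,z}=\sigma_y^\kappa E_{y,z}\sigma_y^\kappa$. These range over all positive
semidefinite families with $\|A_x\|_p\le1$ and $\|\sum_zB_{y,z}\|_q\le1$. To see
this for $B$, take $\sigma_y=(\sum_zB_{y,z})^q$ and
$E_{y,z}=\sigma_y^{-\kappa}B_{y,z}\sigma_y^{-\kappa}$ on the support of
$\sigma_y$, and complete to a measurement. Thus Lem.~\ref{lem:norm} gives
\begin{equation}\label{eq:dual}
\omega_\lambda(K)=\sup\{\Phi_K(A):\ \|A_x\|_p\le1\mbox{ for all }x\}.
\end{equation}
The next lemma replaces the separate constraints on the $A_x$ by one weighted
average.

\begin{lemma}\label{lem:weights}
There are weights $w_x\ge0$ with $\sum_xw_x=\omega_\lambda(K)^p$ such that
$\Phi_K(A)^p\le\sum_xw_x\|A_x\|_p^p$ for every family $A$, in every dimension.
\end{lemma}
\begin{proof}
For $a\in[0,\infty)^\cX$ let
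$\phi(a)=\sup\{\Phi_K(A)^p:\|A_x\|_p^p\le a_x\mbox{ for all }x\}$. This function
is nonnegative and positively homogeneous. It is finite because
$N(h)\le\sum_z\|h_z\|_p$.

Let $N_y$ and $N'_y$ be the terms of $\Phi_K(A)$ and $\Phi_K(A')$. By
Lem.~\ref{lem:norm} and the triangle inequality in $\ell_p$,
$$\Phi_K(A\oplus A')=\sum_y\big(N_y^p+(N'_y)^p\big)^{1/p}\ \ge\
\big(\Phi_K(A)^p+\Phi_K(A')^p\big)^{1/p}.$$
So $\phi$ is superadditive, and hence concave. Let $w$ be a supergradient at the
all-ones vector $\mathbf 1$, so that
$\phi(a)\le\phi(\mathbf 1)+w\cdot(a-\mathbf 1)$. Taking $a=0$ and
$a=2\cdot\mathbf 1$ shows that $\sum_xw_x=\phi(\mathbf 1)=\omega_\lambda(K)^p$.
Therefore $\phi(a)\le w\cdot a$ for all $a$, and $w\ge0$ because $\phi\ge0$.
\qed\end{proof}

\begin{theorem}[Multiplicativity]\label{thm:mult}
$\omega_\lambda(K\otimes K')=\omega_\lambda(K)\,\omega_\lambda(K')$.
\end{theorem}
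\begin{proof}
Tensor products of feasible points of~(\ref{eq:omega}) give the inequality $\ge$.
For the converse, let $A=(A_{x,x'})$ satisfy $\|A_{x,x'}\|_p\le1$. Put
$$h_{x,y',z'}=\sum_{x'}K'(x',y',z')\,A_{x,x'},$$
and let $H_{x,y'}$ attain the minimum in $N((h_{x,y',z'})_{z'})$. Since $K\ge0$,
for all $y,y',z,z'$ we have
$$\sum_{x,x'}K(x,y,z)K'(x',y',z')A_{x,x'}
=\sum_xK(x,y,z)\,h_{x,y',z'}\ \le\ \sum_xK(x,y,z)\,H_{x,y'} .$$
The right side does not involve $z'$. With the weights of Lem.~\ref{lem:weights}
for $K$, it follows that
$$\Phi_{K\otimes K'}(A)\ \le\ \sum_{y'}\Phi_K\big((H_{x,y'})_x\big)\ \le\
\sum_{y'}\Big(\sum_xw_x\|H_{x,y'}\|_p^p\Big)^{1/p}.$$
By part 1 of Lem.~\ref{lem:norm}, the last expression equals $\Phi_{K'}(A')$,
where $A'_{x'}=\bigoplus_xw_x^{1/p}A_{x,x'}$. Finally,
$\|A'_{x'}\|_p^p\le\sum_xw_x=\omega_\lambda(K)^p$. So~(\ref{eq:dual}) and
homogeneity give $\Phi_{K'}(A')\le\omega_\lambda(K)\,\omega_\lambda(K')$.
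\qed\end{proof}

\subsection{One-Way Direct Product}

\begin{proofof}{Thm.~\ref{thm:main}}
Put $(L,M,b)=(2^c,2^C,4)$ in the classical model, and $(L,M,b)=(4^c,4^C,8)$ in
the quantum model. We show that, whatever the value of $\alpha$,
\begin{equation}\label{eq:mgf}
\suc_M(K^{\otimes m})\ \le\ \big(r^{-\alpha}(1-\epsilon+\epsilon r)\big)^m
\qquad\mbox{for all }r\in(0,1].
\end{equation}
Write $r=2^{-\lambda c}$ with $\lambda\ge0$. By the definition of $\alpha$, we
have $(Mb^m)^\lambda=r^{-\alpha m}$. The case $\lambda=0$ is trivial. For
$0<\lambda<1$, Lem.~\ref{lem:upper}, Thm.~\ref{thm:mult} and
Cor.~\ref{cor:round} give
$$\suc_M(K^{\otimes m})\ \le\ M^\lambda\,\omega_\lambda(K)^m\ \le\
(Mb^m)^\lambda(1-\epsilon+\epsilon r)^m .$$
For $\lambda\ge1$, inequality~(\ref{eq:guess}) gives the smaller bound
$M(1-\epsilon)^m$. This proves~(\ref{eq:mgf}).

If $\alpha\le\epsilon$, take
$r=\frac{\alpha(1-\epsilon)}{\epsilon(1-\alpha)}\le1$. The right side
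of~(\ref{eq:mgf}) is then $2^{-m\,d(\alpha\|\epsilon)}$.
\end{proofof}

\begin{proofof}{Cor.~\ref{cor:main}}
All claims are trivial if $\sC_\epsilon(f)=0$. Otherwise let
$c=\sC_\epsilon(f)-1$. By Fact~\ref{fact:yao} there is a distribution $\mu$ under
which communication $c$ gives success at most $1-\epsilon$. Let $C$ be the
communication of a protocol for $f^{\oplus m}$ with the stated worst-case
success. The bounds that contain the term $-2$ are trivial if $c=0$. For $c\ge1$
we may use~(\ref{eq:mgf}), and in both models $C\ge m(\alpha c/2-2)$.

For part 1, take $r=\delta/2$. Since $1-\epsilon+\delta/2\le1$, we get
$$r^{-\alpha}\ \ge\ \frac{1-\epsilon+\delta}{1-\epsilon+\delta/2}\ \ge\
1+\delta/2\ \ge\ 2^{\delta/2}.$$
So $\alpha\ge\delta/(2\log(2/\delta))$, as required.

For part 2, take $r=1/4$. For $\epsilon\le1/2$ we have
$(1-3\epsilon/4)^2\le(1-\epsilon)(1-7\epsilon/16)$. Hence
$$16^\alpha\ \ge\ \frac{1-\epsilon}{(1-3\epsilon/4)^2}\ \ge\ e^{7\epsilon/16},$$
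and $\alpha\ge\epsilon/7$. This gives the first bound. If
$\epsilon\,\sC_\epsilon(f)\ge100$, the first bound is at least
$\epsilon m\,\sC_\epsilon(f)/20$, which implies the second. Otherwise
use~(\ref{eq:guess}). It gives $(1-\epsilon)^{m/2}\le4^C(1-\epsilon)^m$, so
$C\ge\epsilon m/4\ge\epsilon^2m\,\sC_\epsilon(f)/400$.

The statement about $\sC_\epsilon(f^{\oplus m})$ is trivial for $m=1$. For
$m\ge2$ it follows from $(1-\epsilon)^{m/2}\le1-\epsilon$.
\end{proofof}

\begin{proposition}[Optimality]\label{prop:tight}
Let $0<a<\epsilon<1$, with $am$ an integer. For every $n\ge2$ there is a pair
$(f,\mu)$ with the following properties.
\begin{enumerate}
\item Protocols for $f$ with $n-\lceil\log n\rceil$ bits succeed with probability
at most $1-\epsilon+1/n$, even with entanglement.
\item A deterministic protocol for $f^{\oplus m}$ with $m+amn$ bits succeeds with
probability at least $2^{-m\,d(a\|\epsilon)}/(m+1)$.
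\end{enumerate}
\end{proposition}
\begin{proof}
Bob has no input and must output $x$. With probability $1-\epsilon$ we have
$x=\bot$, and otherwise $x$ is uniform in $\{0,1\}^n$. By~(\ref{eq:basic}), $c$
bits identify a uniform $n$-bit string with probability at most $2^{c-n}$. This
gives part 1.

For part 2, Alice sends the set of coordinates different from $\bot$, and the
first $am$ of their values. The protocol succeeds if there are exactly $am$ such
coordinates. This has probability
$\binom m{am}\epsilon^{am}(1-\epsilon)^{m-am}\ge2^{-m\,d(a\|\epsilon)}/(m+1)$.
\qed\end{proof}

\paragraph{Remark:} As $n\to\infty$, the classical parameter $\alpha$ of
Thm.~\ref{thm:main} tends to $a$ in this example, so the two exponents match. In
the quantum model superdense coding halves both costs, and the parameter tends to
$2a$.

\subsection{The Exact Exponent}

\begin{proofof}{Thm.~\ref{thm:exponent}}
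By~(\ref{eq:basic}) and Fekete's lemma, the limit $e(R)$ exists and equals
$\sup_m\frac1m\log s_m$. It is finite because $\suc_1(K)\ge1/|\cZ|$. The function
$e$ is nondecreasing and vanishes for $R\ge\log|\cX|$. By the two inequalities
in~(\ref{eq:basic}), it is midpoint concave and $1$-Lipschitz.

So $e$ is concave, with a supergradient in $[0,1]$ at every $R\ge0$. Let
$e^*(\lambda)=\sup_{R\ge0}(e(R)-\lambda R)\le0$. Then
$e(R)=\min_{\lambda\in[0,1]}(\lambda R+e^*(\lambda))$. The supremum defining
$e^*$ can be restricted to $R\le\log|\cX|$, so $e^*$ is continuous on $[0,1]$. It
therefore suffices to prove $e^*(\lambda)=\log\omega_\lambda(K)$ for
$0<\lambda<1$.

Lem.~\ref{lem:upper} and Thm.~\ref{thm:mult} give
$e^*(\lambda)\le\log\omega_\lambda(K)$. For the converse, put
$\beta=2^{me^*(\lambda)}\le1$. For every $L$,
$$\suc_L(K^{\otimes m})\ \le\ 2^{m\,e((\log L)/m)}\ \le\ L^\lambda\beta .$$
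Taking $L=\lceil t\rceil$ shows that the function $g$ of $K^{\otimes m}$
satisfies $g(t)\le\min\{1,4t^\lambda\beta\}$ for $t\ge1$.
Apply~(\ref{eq:roundq}) to $K^{\otimes m}$, and split the integral at
$t=\beta^{-1/\lambda}$. The two parts are at most $\sqrt\beta\ln(1/\beta)$ and
$\sqrt\beta$. Hence
$$\omega_\lambda(K)^{m/2}\ \le\ \sqrt\beta\,\big(2+\ln(1/\beta)\big).$$
Taking $m$-th roots and letting $m\to\infty$ gives
$\log\omega_\lambda(K)\le e^*(\lambda)$.
\end{proofof}

\section{Simultaneous Messages}\label{sec:smp}

\subsection{Direct Sum at Small Success Probability}

\begin{proofof}{Thm.~\ref{thm:smp}, part 1}
Choose $\zeta>0$ so small that $2^{-8\zeta}-2\sqrt\zeta\ge1-\epsilon/12$. If
$m<4$, then $\eta\ge1-\epsilon$, and the claim holds for any $\Gamma\ge3$. So let
$m\ge4$ and $k=\lfloor m/4\rfloor\ge m/8$.

Let $\cP$ solve $f^{\oplus m}$ with communication $C$ and with success at least
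$\eta$ on every input. We may assume that $\cP$ first applies a public uniformly
random permutation to the coordinates. Fix a distribution $\mu$ with marginals
$\mu_X,\mu_Y$. We construct a protocol for $f$ with error at most $3\epsilon/4$
under $\mu$, in which each message has length $O_\epsilon(C/(\eta m)+1)$. The
claim then follows from Fact~\ref{fact:yao}.

\smallskip\noindent{\bf Choosing a coordinate:}
Draw the pairs $(X_i,Y_i)$ independently, from $\mu$ for $i\le2k$ and from
$\mu_X\times\mu_Y$ for $i>2k$. Let $W_i$ be the event that the first $i$ answers
are correct. Since $\Pr[W_k]\ge\eta$, there is $j\le k$ with
$\Pr[W_j\mid W_{j-1}]\ge\eta^{1/k}\ge2^{-8\zeta}$.

Conditioned on $W_{j-1}$, the pairs with indices $j,\ldots,2k$ all have the same
distribution $\mu'$, by symmetry. Their joint distribution has relative entropy
at most $\log(1/\eta)$ from the original product distribution. There are more
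than $k$ such pairs, so by superadditivity $\mu'$ has relative entropy at most
$8\zeta$ from $\mu$. By Pinsker's inequality, $\mu'$ and $\mu$ are within total
variation distance $2\sqrt\zeta$.

\smallskip\noindent{\bf One trial:}
On input $(x,y)$, the players put $(x,y)$ in coordinate $j$. They draw the other
pairs with index at most $2k$ using public coins, and the remaining inputs using
private coins. Then they run $\cP$. The referee knows the first $j-1$ input
pairs, so he can test $W_{j-1}$. If it holds he {\em keeps} the $j$-th answer.

Let $a(x,y)$ be the probability that he keeps an answer, and $b(x,y)$ the
probability that he keeps a correct one. Then $a(x,y)\ge\eta$ for every input.
Also $\mu'(x,y)$ is proportional to $\mu(x,y)a(x,y)$, so
$\E_{\mu'}[b/a]=\Pr[W_j\mid W_{j-1}]$. Hence
$\E_\mu[b/a]\ge2^{-8\zeta}-2\sqrt\zeta\ge1-\epsilon/12$.

Let $\Omega$ be the public coins of the trial. Let $M$ be Alice's message
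together with the referee's half of the state he shares with her. Given $\Omega$,
the variables $X_j,X_{2k+1},\ldots,X_m$ are independent with distribution
$\mu_X$. There are at least $m/2$ of them, and the random permutation makes the
corresponding quantities $I(X_i:M\mid\Omega)$ equal. Hence
$I(X_j:M\mid\Omega)\le4C/m$. The same holds for Bob.

\smallskip\noindent{\bf Repeating and compressing:}
Run $T=\lceil\eta^{-1}\ln(12/\epsilon)\rceil$ independent trials on the same
input, and output the first answer kept. On $(x,y)$ this is correct with
probability $(1-(1-a)^T)\,b/a\ge b/a-\epsilon/12$. So the error under $\mu$ is at
most $\epsilon/6$. Given the coins, the referee's registers from each player
carry information at most $4CT/m$ about that player's input.

By Markov's inequality we can fix the coins so that the error is at most
$\epsilon/2$ and both information quantities are at most $12CT/m$. On each input
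the referee now receives a product of two states, one depending only on $x$ and
the other only on $y$. Compress both by Fact~\ref{fact:compress} with
$\delta=\epsilon/8$. The error becomes at most $3\epsilon/4$, and each message
has at most $\Gamma_\delta(12CT/m+1)$ bits.
\end{proofof}

\subsection{Impossibility of a Strong Direct Product Theorem}
Fix $m$ and $\eta\le1/48$, and put $\theta=3\eta\le1/16$. Throughout, $c$ is an
integer that is sufficiently large in terms of $m$ and $\eta$. Let
$$\gamma=2^{-c},\qquad n=4cm,\qquad U={\mathbb F}_2^n,\qquad \xi=1/(1000m).$$

\begin{lemma}\label{lem:sums}
There is a set $\Lambda\subseteq U$ with the following property. If $u,v\in U$
are independent random variables, and neither takes any value with probability
more than $\gamma$, then $\theta/2\le\Pr[u+v\in\Lambda]\le2\theta$.
\end{lemma}
\begin{proof}
Let $h=\lceil200n/\theta\rceil$. Call a tuple
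$(u_1,\ldots,u_h,v_1,\ldots,v_h)$ {\em generic} if the $h^2$ sums $u_i+v_j$ are
distinct. Put each element of $U$ in $\Lambda$ independently with probability
$\theta$. By the Chernoff bound, for a generic tuple the fraction of its sums
that lie in $\Lambda$ is in $[3\theta/4,5\theta/4]$, except with probability
$2e^{-\theta h^2/48}\le2e^{-4nh}$. There are at most $2^{2nh}$ tuples, so some
$\Lambda$ works for all generic tuples.

Now let the $u_i$ and $v_j$ be independent copies of $u$ and $v$. Any two of the
sums coincide with probability at most $\gamma$. So the tuple is generic except
with probability $h^4\gamma$. This is at most $\theta/4$, because $h$ grows only
linearly with $c$. The expected fraction of sums in $\Lambda$ equals
$\Pr[u+v\in\Lambda]$. It therefore lies between $(1-\theta/4)\,3\theta/4$ and
$5\theta/4+\theta/4$.
\qed\end{proof}

Call $S\subseteq U$ {\em regular} if $|S|\ge(1-\xi)\gamma|U|$ and
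$|S\cap(S+w)|\le(1+\xi)\gamma^2|U|$ for all $w\ne0$. Consider a random set that
contains each element independently with probability $\gamma$. For $w\neq0$, the
number $|S\cap(S+w)|/2$ is binomial with mean $\gamma^2|U|/2\ge\sqrt{|U|}/2$. By
the Chernoff bound and a union bound, the random set is regular with probability
tending to $1$ as $c\to\infty$.

\begin{definition}\label{def:relation}
In the relation $f$, Alice and Bob receive regular sets $S$ and $T$. A valid
answer is a pair $(u,v)\in S\times T$ with $u+v\in\Lambda$.
\end{definition}
Regular sets have at least $1/\gamma$ elements, so $f$ is total by
Lem.~\ref{lem:sums}.

\begin{lemma}\label{lem:many}
$\sR^{\|,\pub}_{1-\eta}(f^{\oplus m})\le3cm$.
\end{lemma}
\begin{proof}
Let the inputs be $S_1,\ldots,S_m$ and $T_1,\ldots,T_m$. The parties draw public
independent uniform shifts $w_1,\ldots,w_m\in U$. Put $S^*=\bigcap_i(S_i+w_i)$
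and $T^*=\bigcap_i(T_i+w_i)$. For $Z=|S^*|$, regularity gives
\begin{align*}
\E Z&\ge(1-\xi)^m\gamma^m|U|\ge0.999\,\gamma^m|U|,\\
\E\,Z(Z-1)&=\sum_{u\ne u'}\prod_i\frac{|S_i\cap(S_i+u+u')|}{|U|}
\le1.002\,\gamma^{2m}|U|^2 .
\end{align*}
Since $\gamma^m|U|=2^{3cm}$ is large, the variance of $Z$ is at most
$0.005(\E Z)^2$. The same holds for $|T^*|$. By Chebyshev's inequality, with
probability at least $0.9$ both sets have size at least
$\gamma^m|U|/2\ge1/\gamma$. Assume that they do.

The public coins also supply two independent lists of $2^{cm+3}$ uniform elements
of $U$. Alice sends the position of the first element $u$ of her list that lies
in $S^*$. Bob does the same for an element $v\in T^*$ of his list. Both elements
exist with probability at least $1-2e^{-4}\ge0.96$. They are then independent and
uniform in $S^*$ and $T^*$.

The referee answers $(u+w_i,v+w_i)$ in coordinate $i$. This pair lies in
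$S_i\times T_i$, and its sum is $u+v$ for every $i$. So all answers are correct
when $u+v\in\Lambda$. By Lem.~\ref{lem:sums}, the success probability is at least
$0.9\cdot0.96\cdot\theta/2\ge\eta$. The communication is $2(cm+3)\le3cm$.
\qed\end{proof}

\begin{lemma}\label{lem:one}
$\sQ^{\|,\pub}_{1/3}(f)>c/(32\sqrt\theta)$.
\end{lemma}
\begin{proof}
Let $\ell=1/(4\sqrt\theta)\ge1$. Suppose a protocol has error $1/3$ and
communication $C\le c\ell/8$. Extend it arbitrarily to sets that are not regular.
Let $S$ and $T$ be independent random sets of density $\gamma$, as above. With
probability more than $1/2$ the answer satisfies $u\in S$, $v\in T$ and
$u+v\in\Lambda$. Fix the public coins so that this remains true.

The referee then holds a state $\rho_S\otimes\sigma_T$ and applies a measurement
$\{E_{u,v}\}$. Put
$$\rho=\E\rho_S,\qquad \rho^u=\E[\mathbf 1_{u\in S}\,\rho_S]\le\rho,\qquad
\Delta_u=(\rho^u-\sqrt\gamma\,\rho)_+ .$$
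Define $\sigma,\sigma^v,\Delta'_v$ from $\sigma_T$ in the same way. Note that
$\Tr\Delta_u\le\Tr\rho^u=\gamma$.

\smallskip\noindent{\bf The matrices $\Delta_u$ have small total trace:}
Let $M$ be the register that holds $\rho_S$. If $\Delta_u\ne0$, measure the
projector $\Pi$ onto its support. The projection succeeds with probability
$\pi=\Tr(\Pi\rho)$. Given success, the event $u\in S$ has probability
$\beta=\Tr(\Pi\rho^u)/\pi\ge\sqrt\gamma$. Moreover $\pi\beta\ge\Tr\Delta_u$. By
data processing and the inequality $(1-\beta)\ln(1-\beta)\ge-\beta$,
$$I(\mathbf 1_{u\in S}:M)\ \ge\ \pi\,d(\beta\|\gamma)\ \ge\
\pi\beta\log\frac{\beta}{e\gamma}\ \ge\ \frac c4\Tr\Delta_u .$$
The indicators $\mathbf 1_{u\in S}$ are independent, so the left sides sum to at
most $2C$. Hence $\sum_u\Tr\Delta_u\le\ell$. In the same way,
$\sum_v\Tr\Delta'_v\le\ell$.

Since $\ell\le\gamma|U|$, we can increase the numbers $\Tr\Delta_u$, keeping each
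at most $\gamma$, until they sum to exactly $\ell$. Divided by $\ell$, they form
a distribution to which Lem.~\ref{lem:sums} applies. Doing the same for Bob gives
\begin{equation}\label{eq:pairs}
\sum_{u+v\in\Lambda}\Tr\Delta_u\cdot\Tr\Delta'_v\ \le\ 2\theta\ell^2\ =\ 1/8 .
\end{equation}

\smallskip\noindent{\bf The success probability is small:}
It equals $\sum_{u+v\in\Lambda}\Tr(E_{u,v}(\rho^u\otimes\sigma^v))$. From
$\rho^u\le\sqrt\gamma\,\rho+\Delta_u$, $\sigma^v\le\sigma$ and
$\sigma^v\le\sqrt\gamma\,\sigma+\Delta'_v$ we get
$$\rho^u\otimes\sigma^v\ \le\ \sqrt\gamma\,\rho\otimes\sigma+
\sqrt\gamma\,\Delta_u\otimes\sigma+\Delta_u\otimes\Delta'_v .$$
The first term contributes at most $\sqrt\gamma$, because $\sum E_{u,v}\le I$.
The second contributes at most $\sqrt\gamma\,\ell$, because $\sum_vE_{u,v}\le I$
for each $u$. The third contributes at most $1/8$, by~(\ref{eq:pairs}). For large
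$c$ the total is less than $1/2$, a contradiction.
\qed\end{proof}

\begin{proofof}{Thm.~\ref{thm:smp}, part 2}
By Lem.~\ref{lem:many} and Lem.~\ref{lem:one},
$$\sR^{\|,\pub}_{1-\eta}(f^{\oplus m})\ \le\ 3cm\ \le\
96\sqrt{3\eta}\;m\cdot\sQ^{\|,\pub}_{1/3}(f),$$
and $96\sqrt3<170$. The one-copy complexity tends to infinity with $c$.
\end{proofof}

\begin{thebibliography}{99}

\bibitem{AJMSY16} A.~Anshu, R.~Jain, P.~Mukhopadhyay, A.~Shayeghi, P.~Yao. New
one shot quantum protocols with application to communication complexity.
arXiv:1404.1366.

\bibitem{Beigi13} S.~Beigi. Sandwiched R\'enyi divergence satisfies data
processing inequality. {\em J. Math. Phys.} 54, 2013.

\bibitem{BR11} M.~Braverman, A.~Rao. Information equals amortized communication.
{\em FOCS}, 2011.

\bibitem{CSWY01} A.~Chakrabarti, Y.~Shi, A.~Wirth, A.~Yao. Informational
complexity and the direct sum problem for simultaneous message complexity.
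{\em FOCS}, 2001.

\bibitem{DS14} I.~Dinur, D.~Steurer. Analytical approach to parallel repetition.
{\em STOC}, 2014.

\bibitem{FV02} U.~Feige, O.~Verbitsky. Error reduction by parallel repetition: a
negative result. {\em Combinatorica} 22, 2002.

\bibitem{Jain15} R.~Jain. New strong direct product results in communication
complexity. {\em J. ACM} 62(3), 2015.

\bibitem{JK09} R.~Jain, H.~Klauck. New results in the simultaneous message
passing model. arXiv:0902.3056.

\bibitem{JKN08} R.~Jain, H.~Klauck, A.~Nayak. Direct product theorems for
classical communication complexity via subdistribution bounds. {\em STOC}, 2008.

\bibitem{JK21} R.~Jain, S.~Kundu. A direct product theorem for one-way quantum
communication. {\em CCC}, 2021. Inequality~(\ref{eq:jk}) is Theorem~1 of
arXiv:2008.08963.

\bibitem{JRS08} R.~Jain, J.~Radhakrishnan, P.~Sen. Optimal direct sum and privacy
trade-off results for quantum and classical communication complexity.
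arXiv:0807.1267.

\bibitem{Junge02} M.~Junge. Doob's inequality for non-commutative martingales.
{\em J. Reine Angew. Math.} 549, 2002.

\bibitem{LA21} C.~T.~Li, V.~Anantharam. A unified framework for one-shot
achievability via the Poisson matching lemma. {\em IEEE Trans. Inf. Theory} 67,
2021.

\bibitem{Maurey74} B.~Maurey. Th\'eor\`emes de factorisation pour les
op\'erateurs lin\'eaires \`a valeurs dans les espaces $L^p$. {\em Ast\'erisque}
11, 1974.

\bibitem{MDSFT13} M.~M\"uller-Lennert, F.~Dupuis, O.~Szehr, S.~Fehr,
M.~Tomamichel. On quantum R\'enyi entropies: a new generalization and some
properties. {\em J. Math. Phys.} 54, 2013.

\bibitem{Oohama16} Y.~Oohama. Exponent function for source coding with side
information at the decoder at rates below the rate distortion function.
arXiv:1601.05650.

\bibitem{Pisier98} G.~Pisier. Non-commutative vector valued $L_p$-spaces and
completely $p$-summing maps. {\em Ast\'erisque} 247, 1998.

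\bibitem{Raz98} R.~Raz. A parallel repetition theorem. {\em SIAM J. Comput.} 27,
1998.

\bibitem{Suruga26a} D.~Suruga. Exact asymptotic rates and an exponential strong
converse for quantum SMP and one-way communication. arXiv:2609.14658.

\bibitem{Suruga26b} D.~Suruga. The exact communication threshold for parallel
repetition. arXiv:2611.01339.

\bibitem{Touchette15} D.~Touchette. Quantum information complexity. {\em STOC},
2015.

\bibitem{Watanabe25} S.~Watanabe. Tight exponential strong converses for lossy
source coding with side-information and distributed function computation.
arXiv:2504.16380.

\bibitem{WWY14} M.~M.~Wilde, A.~Winter, D.~Yang. Strong converse for the
classical capacity of entanglement-breaking and Hadamard channels via a
sandwiched R\'enyi relative entropy. {\em Commun. Math. Phys.} 331, 2014.

\bibitem{Yao77} A.~Yao. Probabilistic computations: toward a unified measure of
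complexity. {\em FOCS}, 1977.

\end{thebibliography}
\end{document}
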